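# The price of distribution-free inference in generalized partly linear regression under monotonicity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study confidence regions for the regression parameter of a generalized partly linear model. The nonparametric component is only known to be monotone, and the errors are only known to be independent with median zero. If coverage is required given the covariates, and $m$ of the $n$ observations may be outliers, the optimal diameter has exact order $(\log n)^{3/4}/\sqrt n+m/n$. The lower bound holds at every regular distribution whose monotone component has slope bounded away from zero, including Gaussian and log-Gamma ones. It persists when coverage is only required in an arbitrarily small neighbourhood of the true error law. If instead the observations are identically distributed and coverage is averaged over the covariates, the logarithm disappears. In that case we construct a region that is valid for every $n$ and is asymptotically no larger than the semiparametrically efficient ellipsoid.

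## 1 Introduction

Partly linear models describe the effect of some covariates through a few coefficients, while adjusting for another covariate without specifying how it acts. Often the direction of this last effect is known. In this paper we consider observations $(y_i,\mathbf x_i,t_i)$, $1\le i\le n$, that are independent given the covariates and satisfy
$$\operatorname{median}(y_i\mid \mathbf x_i,t_i)=H\big(\mathbf x_i^{\top}\beta_0+\eta_0(t_i)\big).$$
Here $H$ is a known increasing bijection from $\mathbb R$ onto the range of the responses and $\beta_0\in\mathbb R^p$. The function $\eta_0$ belongs to the class $\mathcal G$ of non-decreasing real functions on $[0,1]$. With $z_i=H^{-1}(y_i)$, the model reads
$$z_i=\mathbf x_i^{\top}\beta_0+\eta_0(t_i)+u_i, \tag{1}$$
where zero is a conditional median of $u_i$. The errors may be asymmetric, and their law may depend on the covariates in any way. Up to a constant added to $\eta_0$, model (1) contains the isotonic partly linear Gaussian and log-Gamma models.

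Estimation under a monotone component was studied by Huang (2002) and Lu (2010). Álvarez and Yohai (2012) introduced isotonic $M$-estimators, and Du *et al.* (2013) treated the partly linear model with symmetric errors. Our starting point is Boente, Rodriguez and Vena (2018). Motivated by skewed cost data, they allowed for asymmetric errors and an unknown nuisance parameter, and they obtained convergence rates for robust spline estimators. For partly linear median regression with a smooth component, see He and Shi (1996) and Lee (2003).

These results describe estimators at a regular distribution. We ask how precisely $\beta_0$ can be located if the conclusion must remain correct when the error model fails. Inverting sign tests gives such guarantees in linear models (Chernozhukov *et al.*, 2009; Coudin and Dufour, 2009) and for a monotone curve alone (Dümbgen and Johns, 2004; Dümbgen and Lüthi, 2022). Hore *et al.* (2025) obtain exact tests with a monotone confounder, assuming that the whole conditional distribution is stochastically monotone. To our knowledge, neither the optimal size of a valid region in model (1) nor the possibility of the root-$n$ rate was known.

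Set
$$r_n=(\log n)^{3/4}/\sqrt n .$$
We prove three results.

1. A simple sign region is valid for every design and tolerates $m$ arbitrary outliers. Its diameter at regular distributions is $O(r_n+m/n)$.
2. No region that is valid given the design has a diameter of smaller order, even when the data are in fact Gaussian with $\eta_0(t)=t$.
3. For i.i.d. observations there is a region that is valid under (1) alone and attains the root-$n$ rate with the efficient constant.

The second and third results apply to the same designs, so the factor $(\log n)^{3/4}$ is the price of conditioning on the covariates. A cost of conditioning in regression, in terms of admissibility, was found by Brown (1990). Here conditioning changes the rate.

The exponent $3/4$ comes from the up-right matching theorem of Shor (1986), Leighton and Shor (1989) and Rhee and Talagrand (1988). That theorem measures how well a monotone curve can fit random signs, which explains the size of the sign region. The main work is to show that no other method can avoid this loss. Mixtures of atomic laws appear in the impossibility results of Barber (2020) and Medarametla and Candès (2021), where the regression function is unrestricted. In our construction a monotone curve is adapted to hidden atoms and is then randomly displaced so that it cannot be detected. The third result borrows from Robins and van der Vaart (2006) the idea of bounding a bias by means of $U$-statistics.

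Section 2 defines the regions and Section 3 states the results. Section 4 discusses the log-Gamma model, and Section 5 contains final comments. All proofs are in the Appendices.

## 2 The confidence regions

Throughout, $p$ is fixed, $t_i\in[0,1]$ and $\|\mathbf x_i\|\le1$. The last condition can be enforced by discarding high leverage points and rescaling. We write $\operatorname{sg}(v)=1$ for $v\ge0$ and $\operatorname{sg}(v)=-1$ otherwise.

### 2.1 A sign region

Order the sample so that $t_1\le\dots\le t_n$, breaking ties by the original labels. For $\mathbf s\in\{-1,1\}^n$ let
$$T(\mathbf s)=\max_{k\le n}\ \max_{A}\Big|\sum_{i\le k}s_i\,\mathbb I\{\mathbf x_i\in A\}\Big|,$$
where $A$ ranges over the open half-spaces of $\mathbb R^p$. Call $\mathbf s$ *compatible* with $(\beta,g)\in\mathbb R^p\times\mathcal G$ if $s_i\{z_i-\mathbf x_i^\top\beta-g(t_i)\}\ge0$ for all $i$. The pair $(\beta,g)$ is *accepted* if some compatible $\mathbf s$ satisfies
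$$T(\mathbf s)\le q_n(\alpha)+2m,\qquad q_n(\alpha)=\big\{2n\log\big(2(n+1)^{p+2}/\alpha\big)\big\}^{1/2}.$$
The region $\mathcal C_n(\alpha,m)$ consists of all $\beta$ such that $(\beta,g)$ is accepted for some $g$. It needs neither knots nor a scale estimator.

### 2.2 A region for random designs

The second region evaluates a sign score at one fixed curve and adds a data-based bound for the resulting bias. Let
$$k=\lfloor n/\log^3n\rfloor,\qquad L=\lceil\log^2n\rceil,\qquad \alpha_n=\frac1n+\frac{1+\log^2n}{k}+e^{-L/8},$$
$$j_0=\lceil\tfrac15\log_2n\rceil,\quad j_1=\lceil\tfrac9{10}\log_2n\rceil,\quad \delta=2^{-j_0},\quad\omega=2^{-j_1},\quad\tau=64(j_1+1)/k .$$
Using the original labels, set aside $L+2$ groups of $k$ observations. The other $n'=n-(L+2)k$ observations form the main sample. For the finitely many $n$ with $k<2$, $n'<1$ or $\alpha_n\ge\alpha$, put $\mathcal D_n=\mathcal C_n(\alpha,0)$. Otherwise proceed as follows.

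**Step 1.** Apply Section 2.1 to the first group, with level $1/k$ and $m=0$. Let $\mathcal G_1$ be the set of functions $g$ that occur in accepted pairs. A dyadic interval $I=[v,v+\delta)\subset[\delta,1-\delta]$ is *active* if $\mathcal G_1\neq\emptyset$ and $|g|\le\log n$ on $I$ for all $g\in\mathcal G_1$.

For active $I$, let $[g_I^-,g_I^+]$ be the smallest interval with endpoints in $\delta\mathbb Z$ that contains $g(t)\pm\delta$ for all $t\in I$ and $g\in\mathcal G_1$. Put $g^+(t)=g_I^+$ on $I$, and $g^+=0$ off the active intervals. The *band* is $\mathcal U=\bigcup_I I\times[g_I^-,g_I^+)$. For $j_0\le j\le j_1$, let $\mathcal Q_j$ be its partition into dyadic squares of side $2^{-j}$, and let
$$M_j=\#\mathcal Q_{j_0}+2^{j+1}(2\log n+3).$$

**Step 2.** Let $\widehat{\mathbf h}$ be the regressogram of $\mathbf x$ on $t$ in the first group, with $\lceil k^{1/3}\rceil$ equal bins and value zero on empty bins. Define $\mathbf a=\{\mathbf x-\widehat{\mathbf h}(t)\}/2$ if $t$ lies in an active interval, and $\mathbf a=\mathbf 0$ otherwise. Thus $\|\mathbf a\|\le1$. Let $\widehat\Sigma$ be the average of $\mathbf a_i\mathbf a_i^\top$ over the second group, plus $\mathbf I/\log n$.

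**Step 3.** Given $\beta$, attach to each observation the point $(t_i,z_i-\mathbf x_i^\top\beta)$. In each of the remaining $L$ groups, let $U_j$ be the average over pairs $i\ne l$ of
$$\mathbf a_i^\top\mathbf a_l\ \mathbb I\{\text{the points } i \text{ and } l\text{ lie in the same square of }\mathcal Q_j\}.$$
Let $W_j$ be the same average without the factor $\mathbf a_i^\top\mathbf a_l$. Compute
$$\widehat\mu_j=\sqrt{2W_j}+\tau,\qquad \widehat\nu_j=\{2\max(U_j,0)+\tau\widehat\mu_j\}^{1/2},$$
$$R=2\sum_{j=j_0}^{j_1}\sqrt{M_j}\,\widehat\nu_j+2\sqrt{M_{j_1}}\,\widehat\mu_{j_1}.$$
Denote by $\widehat R(\beta)$ the median of the $L$ values of $R$.

**Step 4.** In the main sample compute
$$\mathbf S(\beta)=(n')^{-1/2}\sum_i\mathbf a_i\operatorname{sg}\{z_i-\mathbf x_i^\top\beta-g^+(t_i)\}.$$
Let $c_n$ be the smallest number such that $\mathbb P(\|\sum_{i\le n'}\xi_i\|>c_n\sqrt{n'})\le\alpha-\alpha_n$ for all i.i.d. centred $\xi_i\in\mathbb R^p$ with $\|\xi_i\|\le2\sqrt{\log n}$ and covariance at most $\mathbf I$. Write $\beta^*$ for a nearest point to $\beta$ in the lattice $(\omega/\sqrt p)\mathbb Z^p$, so that $\|\beta-\beta^*\|\le\omega/2$. The region is
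$$\mathcal D_n=\Big\{\beta\in\mathcal C_n(1/n,0):\ \|\widehat\Sigma^{-1/2}\mathbf S(\beta^*)\|\le c_n+\sqrt{n\log n}\ \widehat R(\beta^*)\Big\}.$$

## 3 Coverage and optimal rates

### 3.1 Fixed designs

The design and the error laws may change with $n$, but $\eta_0$ and the constants below may not. The following assumptions describe the distributions at which the size of a region is measured. None of them is needed for coverage.

**C1.** The error $u_i$ has distribution function $F_i$ and density $f_i$, with $F_i(0)=1/2$. The family $\{F_i\}$ is tight. The $f_i$ have a common Lipschitz constant and are uniformly bounded away from zero on each compact set.

**C2.** There are constants $c,C>0$ and vectors $\mathbf h_i$ with $\|\mathbf h_1\|+\sum_i\|\mathbf h_{i+1}-\mathbf h_i\|\le C$ such that the vectors $\mathbf e_i=\mathbf x_i-\mathbf h_i$ satisfy
$$\max_{k\le n}\Big\|\sum_{i\le k}f_i(0)\mathbf e_i\Big\|\le Cnr_n,\qquad\sum_{i\le n}f_i(0)\mathbf e_i\mathbf e_i^\top\succeq cn\,\mathbf I .$$

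**C3.** The $t_i$ are distinct. There are $\theta>0$ and $G\in\mathcal G$ such that $\max_i|G(t_i)-i/n|=o(r_n)$ and $\eta_0-\theta G\in\mathcal G$.

**Remark 3.1.** Suppose that the design is an i.i.d. sample and that **C1** holds with $f_i=f(\cdot\mid\mathbf x_i,t_i)$. Let
$$\mathbf h(t)=\mathbb E\{f(0\mid\mathbf x,t)\,\mathbf x\mid t\}\big/\mathbb E\{f(0\mid\mathbf x,t)\mid t\}.$$
If $\mathbf h$ has bounded variation and $\mathbf x-\mathbf h(t)$ has a non-singular second moment matrix, then **C2** holds with probability tending to one. This follows from Kolmogorov's inequality given the $t_i$ and the law of large numbers.

The same is true of **C3** if $t$ has a bounded density and $\eta_0(t)-ct$ is non-decreasing for some $c>0$. One takes for $G$ the distribution function of $t$. No assumption requires $\eta_0$ to be continuous.

An *$m$-contaminated sample* is obtained by replacing at most $m$ triples $(z_i,\mathbf x_i,t_i)$ by arbitrary points of the sample space. The replacement may depend on all the data.

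**Theorem 3.1.**

a) *Under model (1), for every $n$, every design and every $m$-contamination, $\mathbb P\{\beta_0\in\mathcal C_n(\alpha,m)\}\ge1-\alpha$.*

b) *Assume **C1** and **C2**. There are $c_0,C_0>0$ with the following property. If $m\le c_0n$ and $1/n\le\alpha<1$, then with probability tending to one, simultaneously for all $m$-contaminations,*
$$\sup_{\beta\in\mathcal C_n(\alpha,m)}\|\beta-\beta_0\|\le C_0\Big\{\frac{(\log n)^{3/4}}{\sqrt n}+\frac mn\Big\}.$$

The next theorem is our main result. Let $\mathcal N_\varepsilon(F_i)$ be the set of laws that have median zero, lie within total variation distance $\varepsilon$ of $F_i$, and have a density that is at least $f_i/3$ on $[-1,1]$.

**Theorem 3.2.** *Let $\mathbb P_0$ be the law of an uncontaminated sample from (1) satisfying **C1** and **C3**. Fix $\varepsilon,\alpha\in(0,1)$ and let $0\le m\le n$. Let $\mathcal R_n$ be any region with the following property. For every $(\beta,g)\in\mathbb R^p\times\mathcal G$, it covers $\beta$ with probability at least $1-\alpha$ whenever the data follow (1) with parameters $(\beta,g)$ and independent errors with laws in $\mathcal N_\varepsilon(F_i)$, and at most $m$ responses are then replaced. Then*
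$$\liminf_{n\to\infty}\ \inf_{\|\beta-\beta_0\|\le c(r_n+m/n)}\mathbb P_0(\beta\in\mathcal R_n)\ge1-\alpha,$$
*where $c>0$ depends only on $\varepsilon$, $\theta$ and the bounds in **C1**. In particular,*
$$\liminf_{n\to\infty}\mathbb P_0\Big[\operatorname{diam}\mathcal R_n\ge2c\Big\{\frac{(\log n)^{3/4}}{\sqrt n}+\frac mn\Big\}\Big]\ge1-2\alpha .$$

**Remark 3.2.**

a) The region $\mathcal R_n$ may be built with full knowledge of $\mathbb P_0$. When $m=0$, the proof gives $c$ proportional to $\sqrt{\varepsilon\theta}$.

b) Let $m=0$, and suppose that a region has diameter $o_{\mathbb P_0}(r_n)$, as a Wald region based on a root-$n$ consistent estimator does. Then its smallest coverage over the class in Theorem 3.2 tends to zero. Indeed, suppose that this coverage stays above some $1-\alpha>0$ along a subsequence. Choose $N>1/(1-\alpha)$ equally spaced points on a diameter of the ball. The events that they are covered are asymptotically disjoint, yet each has probability at least $1-\alpha-o(1)$, which is impossible.

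### 3.2 Random designs

Now let $(z_i,\mathbf x_i,t_i)$ be i.i.d. and uncontaminated. We measure size under the following assumption.

**C4.** The error is independent of $(\mathbf x,t)$, with median zero and a positive Lipschitz density $f$. The density of $t$ is bounded away from zero and infinity on $[0,1]$. The function $\mathbf h(t)=\mathbb E(\mathbf x\mid t)$ is Lipschitz, and $\Sigma=\mathbb E\operatorname{Var}(\mathbf x\mid t)$ is non-singular.

**Theorem 3.3.**

a) *For every $n$ and every law of $(z,\mathbf x,t)$ satisfying (1), $\mathbb P(\beta_0\in\mathcal D_n)\ge1-\alpha$.*

b) *Assume **C4**, let $\eta_0\in\mathcal G$ be arbitrary, and put*
$$\widetilde\beta=\beta_0+\frac{\Sigma^{-1}}{2f(0)\,n}\sum_{i=1}^n\{\mathbf x_i-\mathbf h(t_i)\}\operatorname{sg}(u_i).$$
*For every $\epsilon>0$, with probability tending to one,*
$$\mathcal D_n\subset\big\{\beta:\ 4nf(0)^2(\beta-\widetilde\beta)^\top\Sigma\,(\beta-\widetilde\beta)\le\chi^2_{p,1-\alpha}+\epsilon\big\}.$$

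**Remark 3.3.** Under **C4**, $4f(0)^2\Sigma$ is the efficient information for partly linear median regression (Lee, 2003). Thus finite-sample validity costs nothing to first order. This is consistent with Theorem 3.2, because the unfavourable error laws there are chosen after the design is fixed.

## 4 The log-Gamma regression model

Suppose that $y_i$ is Gamma distributed with shape $\kappa$ and mean $\exp\{\mathbf x_i^\top\beta_0+\eta_0(t_i)\}$. The additive error of $z_i=\log y_i$ has density proportional to $\exp\{\kappa(u-e^u)\}$, which is positive and Lipschitz. After its median is moved into $\eta_0$, the conditions on the errors in **C1** and **C4** hold for every $\kappa$.

Let the design be as in **C4** and let $\eta_0'\ge c>0$. A region that is valid given the covariates, under small median-preserving departures from the Gamma law, then has diameter at least of order $r_n$, even if $\kappa$ is known. The region $\mathcal C_n$ attains this order without estimating $\kappa$, while $\mathcal D_n$ has diameter $O_{\mathbb P}(n^{-1/2})$.

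Asymmetry that varies across observations is what causes the loss. If the errors are symmetric, or identically distributed, then $u_{i+1}-u_i$ has median zero. Take $p=1$ and $x_i=(-1)^i$. Each $(z_{2j}-z_{2j-1})/2$ has a median that is at least $\beta_0$, and each $(z_{2j}-z_{2j+1})/2$ has one that is at most $\beta_0$. Two one-sided sign tests then give a valid interval, whose length is $O_{\mathbb P}(n^{-1/2})$ under **C1**. Comparisons of this kind underlie the test of Hore *et al.* (2025).

## 5 Final comments

Monotonicity and a median restriction suffice for finite-sample inference on $\beta_0$ at nearly the parametric rate. The remaining factor $(\log n)^{3/4}$ is unavoidable for conditional coverage and disappears for unconditional coverage.

The size statements are asymptotic. We have not optimized constants or addressed computation, and $\mathcal D_n$ is meant to show what is attainable, not to be used in small samples. These statements also require continuous responses, so they do not cover logistic or Poisson regression. We have not determined the optimal fixed-design diameter when $\eta_0'$ vanishes somewhere, although Theorem 3.1 still applies there.

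## Appendix A: The upper bound for fixed designs

In the Appendices, $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line. Other auxiliary notation is local to each Appendix.

### A.1 Monotone curves and random signs

Let $V_j$ be uniform on $[0,1]$ and let $\sigma_j$ be fair signs, all independent. Put
$$\Lambda_N=\mathbb E\max_{g_1\le\dots\le g_N}\sum_{j\le N}\sigma_j\,\mathbb I\{V_j\le g_j\}.$$
We use the following known result. There are absolute constants $c,C>0$ such that
$$c\sqrt N(\log N)^{3/4}\le\Lambda_N\le C\sqrt N(\log N)^{3/4},\qquad N\ge2. \tag{A.1}$$
By Hall's theorem and a reflection, $2\Lambda_N$ is the expected number of unmatched points in a maximum up-right matching of $N$ uniform points of the unit square with random signs. In this form the lower bound is due to Shor (1986) and the upper bound to Leighton and Shor (1989); see also Rhee and Talagrand (1988).

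**Lemma A.1.** *Let $Y_1,\dots,Y_n$ be independent with densities bounded by $K$, and let $w_i\in[0,1]$. Define*
$$Z=\sup_{-M\le g_1\le\dots\le g_n\le M}\Big|\sum_iw_i\big[\mathbb I\{Y_i\le g_i\}-\mathbb P(Y_i\le g_i)\big]\Big|.$$
*Then $\mathbb P(Z>Cnr_n)\le\exp\{-2(\log n)^{3/2}\}$, where $C$ depends only on $K$ and $M$.*

*Proof.* By the bounded differences inequality it suffices to show $\mathbb EZ\le Cnr_n$. Symmetrization and the contraction principle give
$$\mathbb EZ\le2\sqrt n+2\,\mathbb E\sup_g\Big|\sum_i\sigma_i\mathbb I\{-M\le Y_i\le g_i\}\Big|.$$
Replace each $(Y_i,\sigma_i)$ by a Poisson(1) number of independent copies. By Jensen's inequality, the last expectation is at most $(1-e^{-1})^{-1}$ times its Poissonized version.

Give each copy of $Y_i$ an independent uniform abscissa in $((i-1)/n,i/n]$. The points in $(0,1]\times[-M,M]$ form a Poisson process of intensity at most $Kn$. Add independent points with fair signs to make the intensity exactly $Kn$. By Jensen's inequality again, the expected supremum does not decrease. It is now at most $2\mathbb E\Lambda_N$, with $N$ Poisson of mean $2MKn$, and (A.1) applies. ∎

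### A.2 Proof of Theorem 3.1

Deleting or inserting one observation, with any sign, changes $T$ by at most one. Passing between a sample and an $m$-contamination of it therefore changes the minimum of $T$ over compatible signs by at most $2m$.

a) By randomizing when $u_i=0$, we obtain independent fair signs $s_i$ with $s_iu_i\ge0$. By Sauer's lemma, $T$ involves at most $(n+1)^{p+2}$ sets of indices. Hoeffding's inequality gives $\mathbb P\{T(\mathbf s)>q_n(\alpha)\}\le\alpha$ in the clean sample, which proves a).

b) Put $q=q_n(\alpha)$, $\bar q=q+4m$ and $\rho=nr_n+m$, so that $\bar q\le C\rho$. It suffices to consider the clean sample and all $(\beta,g)$ that have a compatible $\mathbf s$ with $T(\mathbf s)\le\bar q$. Write $\mathbf b=\beta-\beta_0$, $g_i=g(t_i)$ and $\eta_i=\eta_0(t_i)$. The residuals are $\eta_i+u_i-\mathbf x_i^\top\mathbf b-g_i$. The events used below do not depend on $(\beta,g,\mathbf s)$.

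*Step 1: $\mathbf b$ is bounded.* Fix $\delta\in(0,1)$ and call $i$ *bad* if $|\eta_i+u_i|\ge\delta R$. By tightness, we can choose $R$ so that, with probability tending to one, at most $\delta n$ indices are bad.

Suppose $\|\mathbf b\|\ge R$. Let $\mathbf v=\mathbf b/\|\mathbf b\|$, and let $\gamma_i$ be $-g_i/\|\mathbf b\|$ truncated to $[-1,1]$. Split the indices into at most $3/\delta$ intervals, on each of which $\gamma_i\in[\gamma,\gamma+\delta]$ for some $\gamma$.

In such an interval, an index with $\mathbf x_i^\top\mathbf v>\gamma+2\delta$ is bad or has $s_i=-1$. The signs of these indices sum to at least $-2\bar q$. Their number is therefore at most $2\bar q$ plus twice the number of bad indices in the interval. The same bound holds for the indices with $\mathbf x_i^\top\mathbf v<\gamma-\delta$. Hence
$$\sum_i|\mathbf x_i^\top\mathbf v-\gamma_i|\le10\delta n+24\bar q/\delta .$$
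On the other hand, the sequence $\mathbf h_i^\top\mathbf v-\gamma_i$ is bounded and has bounded variation. Summation by parts and **C2** give
$$\sum_if_i(0)(\mathbf e_i^\top\mathbf v)(\mathbf x_i^\top\mathbf v-\gamma_i)\ge cn-Cnr_n .$$
The vectors $f_i(0)\mathbf e_i$ are bounded. For large $n$ the two displays thus contradict each other, if $\delta$ and then $c_0$ are chosen small enough. So $\|\mathbf b\|<R$.

*Step 2: $g$ may be taken bounded.* Choose $M$ such that $\mathbb P(|\eta_i+u_i|\ge M-R)\le1/4$ for all $i$. By Hoeffding's inequality, with probability tending to one, every interval of $k$ indices contains at most $k/4+q$ indices with $|\eta_i+u_i|\ge M-R$.

If $g_i>M$ on an interval of $k$ indices, the signs there sum to at most $-k/2+2q$, so $k\le8\bar q$. The same bound holds where $g_i<-M$. Truncate $g$ to $[-M,M]$ and adjust these signs to restore compatibility. Then $T(\mathbf s)\le33\bar q$.

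*Step 3: from signs to their means.* Put $\Delta_i=\mathbf x_i^\top\mathbf b+g_i-\eta_i$ and $\psi_i=2F_i(\Delta_i)-1$. Consider the $p+1$ sequences of weights $w_i=1$ and $w_i=(1+x_{ij})/2$, $j\le p$. Since $w_i=\int_0^1\mathbb I\{w_i>v\}\,dv$, we have $|\sum_{i\le k}w_is_i|\le T(\mathbf s)$.

Take a $1/n$-net of the ball of radius $R$ with $O(n^p)$ points, and let $\mathbf b^*$ be a point of the net nearest to $\mathbf b$. With $Y_i=\eta_i+u_i-\mathbf x_i^\top\mathbf b^*$,
$$\mathbb I\{Y_i\le g_i-2/n\}\le\mathbb I\{s_i=-1\}\le\mathbb I\{Y_i\le g_i+2/n\}.$$
The distribution function of $Y_i$ at $g_i\pm2/n$ equals $F_i(\Delta_i)+O(1/n)$. Apply Lemma A.1 to every point of the net and every sequence $w_i\mathbb I\{i\le k\}$. A union bound shows that, with probability tending to one,
$$\max_k\Big|\sum_{i\le k}\psi_i\Big|+\Big\|\sum_{i\le n}\mathbf x_i\psi_i\Big\|\le C\rho. \tag{A.2}$$

*Step 4: conclusion.* The sequences $g_i-\eta_i$ and $\mathbf h_i$ are bounded and have bounded variation. Summation by parts and (A.2) yield
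$$\sum_i\Delta_i\psi_i\le C\rho,\qquad\Big\|\sum_i\mathbf e_i\psi_i\Big\|\le C\rho .$$
The $\Delta_i$ are bounded, so **C1** gives $\Delta_i\psi_i\ge c\Delta_i^2$ and $\psi_i=2f_i(0)\Delta_i+O(\Delta_i^2)$. It follows that $\sum_i\Delta_i^2\le C\rho$, and then that $\|\sum_if_i(0)\mathbf e_i\Delta_i\|\le C\rho$.

Finally, write $\Delta_i=\mathbf e_i^\top\mathbf b+(\mathbf h_i^\top\mathbf b+g_i-\eta_i)$. By **C2** and summation by parts, the term in parentheses contributes at most $Cnr_n$ to the last sum. Hence $cn\|\mathbf b\|\le C\rho$. ∎

## Appendix B: The lower bound

The following lemma shows that any perturbation of a linear trend by a small multiple of $r_n$ is indistinguishable from a mixture of models with monotone medians.

**Lemma B.1.** *Assume **C1** and fix $\theta>0$ and $\varepsilon\in(0,1)$. There is $c_1>0$, depending only on the bounds in **C1**, with the following property. Let $P_i$ be the law of*
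$$Y_i=\theta i/n+d_i+u_i,\qquad |d_i|\le c_1\sqrt{\varepsilon\theta}\,r_n .$$
*For large $n$ there are random numbers $g_1\le\dots\le g_n$ and random laws $Q_1,\dots,Q_n$, with $Q_i(g_i+\cdot)\in\mathcal N_\varepsilon(F_i)$, such that the total variation distance between $Q=\mathbb E\bigotimes_iQ_i$ and $P=\bigotimes_iP_i$ tends to zero, uniformly in $(d_i)$.*

### B.1 Proof of Lemma B.1

We first construct laws with atoms, and remove the atoms in Step 6. Put
$$B=\lceil n^{61/120}\rceil,\quad K=\lceil n^{1/24}\rceil,\quad M=\lceil n^{3/4}\rceil,\quad w=\theta B/n,\quad\ell=(K+1)w\asymp n^{-9/20},$$
$$a=\varepsilon/10,\qquad\phi=\tfrac13\inf_{n,i}f_i(0),\qquad\pi=2\ell\phi/a,\qquad S_i=[\theta i/n-\ell,\ \theta i/n+\ell].$$
We take $n$ so large that $\pi<1$, $|d_i|\le\ell$, and $P_i$ has density at least $2\phi$ on $S_i$.

*Step 1: the random curve.* For each $i$ draw $\xi_i=(A_i,\zeta_i,\sigma_i)$, where $A_i$ is Bernoulli($\pi$), $\zeta_i$ is uniform on $S_i$ and $\sigma_i$ is a fair sign. Split $\{1,\dots,n\}$ into consecutive *windows* of $M$ indices, the last possibly shorter. For each window draw a phase $U$ uniform on $\{0,\dots,B-1\}$, a level $k$ uniform on $\{-K,\dots,K\}$, and a fair coin. All these variables are independent, and we call them *hidden*.

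Fix a window. Its *blocks* are the sets $J=\{U+jB+1,\dots,U+(j+1)B\}$, $j\in\mathbb Z$. The *cell* of $J$ is the interval of length $w$ centred at $\theta\bar J/n+kw$, where $\bar J$ is the average of $J$. It is contained in $S_i$ for every $i\in J$. The cells of consecutive blocks are consecutive intervals.

For a block contained in the window, its *points* are the indices $i\in J$ with $A_i=1$ and $\zeta_i$ in the cell. Record their positions in the block, their heights relative to the centre of the cell, and their signs. Apply to this configuration a fixed measurable rule, the same for all cells, that selects a non-decreasing vector $(g_i)_{i\in J}$ with values in the cell. The vector must satisfy $g_i\ne\zeta_i$ at the points and maximize
$$\sum_{\text{points}}\sigma_i\operatorname{sg}(g_i-\zeta_i). \tag{B.1}$$

Consider the reflection that reverses the positions and negates the relative heights and the signs. It preserves monotonicity, the objective (B.1) and the law of the configuration. If the coin shows heads, use the rule as it is. Otherwise, reflect the configuration, apply the rule, and reflect the result back. The joint law of the configuration and the curve is then invariant under the reflection.

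On blocks that are only partly in the window, let $g_i$ be the centre of the cell. Finally, truncate $g$ to $[\theta i_-/n,\theta i_+/n]$, where $i_-$ and $i_+$ are the ends of the window. Doing this in every window gives $g_1\le\dots\le g_n$ with $g_i\in S_i$, and $g_i\neq\zeta_i$ almost surely.

*Step 2: three expectations.* Call $i$ *interior* if it is at distance at least $(K+1)B$ from both ends of its window. Only $O(nKB/M)=O(n^{4/5})$ indices are not interior. For an interior index, the block lies in the window and the truncation has no effect. We claim that
$$\mathbb Eg_i=\frac{\theta i}n,\qquad\mathbb E\{A_i\operatorname{sg}(g_i-\zeta_i)\}=0,\qquad\Gamma:=\mathbb E\{A_i\sigma_i\operatorname{sg}(g_i-\zeta_i)\}\ge c\sqrt{\phi\theta/a}\ r_n \tag{B.2}$$
for large $n$, where $c$ is absolute.

Given $(U,k)$, the configuration in the cell always has the same law. The position of $i$ in its block is uniform, and $\mathbb Ek=0$. So the centre of the cell has mean $\theta i/n$. By the reflection symmetry, the relative heights of the curve have mean zero when averaged over positions. This proves the first identity.

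For the second, the contribution of the event that $\zeta_i$ lies in the cell is $B^{-1}\mathbb E\sum_{\text{points}}\operatorname{sg}(g_j-\zeta_j)$, which vanishes by symmetry. Given $(U,k)$, the complementary event contributes $\pi/\ell$ times the difference between the centre and $\theta i/n$. This has mean zero.

For the third, the event that $\zeta_i$ is outside the cell contributes zero, because $\sigma_i$ is then not used. Hence $B\Gamma$ is the expected maximum of (B.1). Given their number $N$ and their positions, the points have independent uniform heights and fair signs. Therefore $B\Gamma=2\mathbb E\Lambda_N$. The variable $N$ is binomial with mean
$$\frac{B\pi w}{2\ell}=\frac{\phi\theta B^2}{an}\asymp n^{1/60},$$
and the lower bound in (A.1) completes the proof of (B.2).

*Step 3: the laws $Q_i$.* For constants $\vartheta_i\in[-1,1]$, to be chosen in Step 4, define a non-negative measure on $S_i$ by
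$$\lambda_i=P_i|_{S_i}-\phi\,\mathrm{Leb}|_{S_i}+aA_i(1+\vartheta_i\sigma_i)\,\delta_{\zeta_i}.$$
It depends only on $\xi_i$, has mass at most $C\ell+2aA_i$, and satisfies $\mathbb E\lambda_i=P_i|_{S_i}$.

Let $P_i^+$ and $P_i^-$ be $P_i$ conditioned to lie above and below $S_i$. Let $\bar p_i^\pm=1/2+O(\ell)$ be the corresponding probabilities. Set
$$Q_i=\lambda_i+p_i^+P_i^++p_i^-P_i^-,\qquad p_i^+=\tfrac12-\lambda_i(g_i,\infty),\qquad p_i^-=\tfrac12-\lambda_i(-\infty,g_i].$$
For large $n$, $Q_i$ is a probability measure with median $g_i$. It satisfies $Q_i\ge P_i/2$ and is within $2a+C\ell$ of $P_i$ in total variation.

The law $P_i(g_i+\cdot)$ is a translate of $F_i$ by at most $2\ell$. By **C1**, translation is continuous both in total variation and in the supremum norm of the density, uniformly in $i$. So $Q_i(g_i+\cdot)$ meets all the requirements of $\mathcal N_\varepsilon(F_i)$, except that it may have an atom.

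*Step 4: matching the marginals.* Since $p_i^+-p_i^-=\int\operatorname{sg}(g_i-v)\,\lambda_i(dv)$,
$$\begin{aligned}(p_i^+-p_i^-)-(\bar p_i^+-\bar p_i^-)={}&2F_i(g_i-\theta i/n-d_i)-1-2\phi(g_i-\theta i/n)\\&+aA_i(1+\vartheta_i\sigma_i)\operatorname{sg}(g_i-\zeta_i).\end{aligned}$$
For interior $i$, **C1** and (B.2) show that the expectation is
$$-2f_i(0)d_i+O(\ell^2)+a\Gamma\vartheta_i .$$
The curve does not depend on the $\vartheta_j$, so neither does the $O(\ell^2)$ term. Moreover $\ell^2=o(r_n)$ and $a\Gamma\ge c\sqrt{a\phi\theta}\,r_n$. If $c_1$ is small enough, we can therefore choose $\vartheta_i\in[-1,1]$ so that
$$\mathbb E(p_i^+-p_i^-)=\bar p_i^+-\bar p_i^-\qquad\text{for every interior }i. \tag{B.3}$$
For the other indices take $\vartheta_i=0$.

*Step 5: the mixture is close to $P$.* We use the second moment method for mixtures (see Ingster and Suslina, 2003), after conditioning on part of the data. Put $V_i=Y_i$ if $Y_i\in S_i$. Otherwise put $V_i=*$, and let $s_i=1$ or $-1$ according as $Y_i$ is above or below $S_i$.

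Under $Q$, the law of $V_i$ given the hidden variables depends only on $\xi_i$. Hence the pairs $(\xi_i,V_i)$ are independent of each other and of all phases, levels and coins. Since $\mathbb E\lambda_i=P_i|_{S_i}$, the vector $V$ has the same law under $P$ and $Q$. Given $V$ and the $s_i$, the $Y_i$ outside $S_i$ are independent with laws $P_i^\pm$ in both models. So only the conditional law of the $s_i$ differs.

Under $P$ and given $V$, these signs are independent with means
$$\bar s_i=\frac{\bar p_i^+-\bar p_i^-}{\bar p_i^++\bar p_i^-}=O(\ell).$$
Under $Q$, given $V$ and the hidden variables, they are independent with means $\bar s_i+D_i$, where
$$D_i=\Big(\frac{p_i^+-p_i^-}{p_i^++p_i^-}-\bar s_i\Big)\mathbb I\{V_i=*\},\qquad|D_i|\le C(\ell+A_i)\,\mathbb I\{V_i=*\}.$$

Different windows are independent under both laws. The likelihood ratio of a window $\mathcal W$ is the average of
$$\prod_{i\in\mathcal W:\,V_i=*}\Big\{1+D_i\,\frac{s_i-\bar s_i}{1-\bar s_i^2}\Big\}$$
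over the law of the hidden variables given $V$. Expanding the product and using orthogonality, the $\chi^2$ divergence of the window is
$$\chi^2_{\mathcal W}=\sum_{\emptyset\ne I\subset\mathcal W}\frac{\mathbb E\big[\{\mathbb E(\prod_{i\in I}D_i\mid V)\}^2\big]}{\prod_{i\in I}(1-\bar s_i^2)}. \tag{B.4}$$

Given $V$, the $A_i$ are independent, and $\mathbb P(A_i=1\mid V_i=*)\le2\pi\le C\ell$. The term of (B.4) indexed by $I$ is therefore at most $(C\ell^2)^{|I|}$. Note that $M\ell^2\asymp n^{-3/20}$. Summing over all windows, we find that

- the terms with $|I|\ge2$ contribute $O\{(n/M)(M\ell^2)^2\}=O(n^{-1/20})$;
- the terms $I=\{i\}$ with $i$ not interior contribute $O(n^{4/5}\ell^2)=O(n^{-1/10})$.

It remains to treat $I=\{i\}$ with $i$ interior. This is where the random level $k$ is needed. Let
$$X=\mathbb E\{D_i\mid V_i=*,\ (\xi_j)_{j\ne i}\}.$$
Given the hidden variables, $V_i=*$ has probability $p_i^++p_i^-$, so (B.3) gives $\mathbb EX=0$. On $\{V_i=*\}$ we have $\mathbb E(D_i\mid V)=\mathbb E\{X\mid(V_j)_{j\neq i}\}$. By Jensen's inequality, the term under study is at most $2\operatorname{Var}X$.

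The variable $X$ is an average, over the phase and the coin, of variables of the form
$$\bar X=\frac1{2K+1}\sum_{k=-K}^{K}X_k ,$$
where $X_k$ is the same conditional expectation with the phase, the coin and the level fixed. By convexity it suffices to bound $\operatorname{Var}\bar X$.

The variable $X_k$ depends only on the points $j\ne i$ in the cell of level $k$ of the block of $i$. For fixed $\xi_i$, moving $g_i$ within that cell leaves $p_i^++p_i^-$ unchanged. It changes $p_i^+-p_i^-$ by at most
$$2\lambda_i(\text{cell})\le Cw+4aA_i\,\mathbb I\{\zeta_i\in\text{cell}\}.$$
The right side has expectation at most $Cw$ given $V_i=*$. Hence $X_k$ takes values in an interval of length $Cw$.

Now replace one $\xi_j$ by an independent copy. This has no effect on $\bar X$ unless $j$ is in the block of $i$ and one of the two versions of $A_j$ equals one. In that case, almost surely, at most two of the $X_k$ change, because the cells of different levels have disjoint interiors. The Efron–Stein inequality gives
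$$\operatorname{Var}\bar X\le CB\pi\,(w/K)^2 .$$
The interior indices thus contribute $O(nB\ell w^2/K^2)=O(n^{-1/120})$ in total.

We conclude that $\log\{1+\chi^2(Q,P)\}\le\sum_{\mathcal W}\chi^2_{\mathcal W}=O(n^{-1/120})$. In particular, the total variation distance tends to zero.

*Step 6: removing the atoms.* Keep $n$ fixed and split each $S_i$ into $2^j$ equal intervals. Replace $\delta_{\zeta_i}$ by the uniform law on the interval that contains $\zeta_i$, and recompute $p_i^\pm$. Step 3 remains valid, and now $Q_i(g_i+\cdot)\in\mathcal N_\varepsilon(F_i)$.

Since $g_i\ne\zeta_i$ almost surely, the probability that some $p_i^\pm$ changes tends to zero as $j\to\infty$. We may therefore ignore that change. Expanding $\bigotimes_iQ_i$ into its atomic and non-atomic factors writes $Q$ as a finite sum of measures. Each of them is absolutely continuous, because $(\zeta_i)_i$ has a density. The replacement averages their densities over the small intervals in some of the coordinates, and such averages converge in $L^1$. For large $j$ the new mixture is therefore within $1/n$ of $Q$. ∎

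### B.2 Proof of Theorem 3.2

Write $\mathbf b=\beta-\beta_0$ and suppose $\|\mathbf b\|\le c(r_n+m/n)$.

Assume first that $m/n\le r_n$. Under $\mathbb P_0$,
$$z_i=\mathbf x_i^\top\beta+(\eta_0-\theta G)(t_i)+Y_i,$$
where $Y_i$ is as in Lemma B.1 with $d_i=-\mathbf x_i^\top\mathbf b+\theta\{G(t_i)-i/n\}$. By **C3**, the lemma applies for large $n$ if $c\le c_1\sqrt{\varepsilon\theta}/4$. As the $t_i$ are distinct, the values $(\eta_0-\theta G)(t_i)+g_i$ extend to a function in $\mathcal G$.

Every component of the mixture $Q$ is therefore an admissible model with parameter $\beta$, under which $\mathcal R_n$ covers $\beta$ with probability at least $1-\alpha$. Hence $\mathbb P_0(\beta\in\mathcal R_n)\ge1-\alpha-o(1)$, uniformly in $\beta$.

Assume now that $m/n>r_n$, so that $\|\mathbf b\|\le2cm/n$. Rescale the density of $u_i-\mathbf x_i^\top\mathbf b$ on each half-line to give both mass $1/2$. This moves its law by at most $C\|\mathbf b\|$ in total variation, and for small $c$ the new law lies in $\mathcal N_\varepsilon(F_i)$.

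Consider the model with parameters $(\beta,\eta_0)$ and these errors. Couple it with $\mathbb P_0$ maximally and independently in each coordinate. For small $c$ the expected number of disagreements is at most $m/2$. By Chebyshev's inequality, there are at most $m$ of them with probability $1-O(1/m)=1-o(1)$. Replacing those responses, when there are at most $m$, is an admissible contamination. So again $\mathbb P_0(\beta\in\mathcal R_n)\ge1-\alpha-o(1)$.

The statement on the diameter follows by taking two antipodal points of the ball. ∎

## Appendix C: Random designs

Unless stated otherwise, we condition on the first group. For a given $\beta$, write $Y=z-\mathbf x^\top\beta$ and $\varsigma=\operatorname{sg}\{Y-g^+(t)\}$, and define
$$\mu_j^2=\sum_{Q\in\mathcal Q_j}\mathbb P\{(t,Y)\in Q\}^2,\qquad\nu_j^2=\sum_{Q\in\mathcal Q_j}\big\|\mathbb E\,\mathbf a\,\mathbb I\{(t,Y)\in Q\}\big\|^2 .$$

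**Lemma C.1.** *For any law of $(z,\mathbf x,t)$, any fixed $\beta$ and each of the $L$ groups, the following holds with probability at least $3/4$. For all $j_0\le j\le j_1$,*
$$\mu_j\le\widehat\mu_j\le2\mu_j+2\tau,\qquad\nu_j^2\le\widehat\nu_j^{\,2}\le3\nu_j^2+3\tau\mu_j+2\tau^2 . \tag{C.1}$$
*Consequently, (C.1) holds in more than half of the groups with probability at least $1-e^{-L/8}$.*

*Proof.* Drop the index $j$. The statistic $U$ has mean $\nu^2$. Its kernel has second moment at most $\mu^2$. The conditional expectation of the kernel given one argument has second moment at most $\nu^2\max_Q\mathbb P\{(t,Y)\in Q\}\le\nu^2\mu$. Hoeffding's variance formula gives
$$\operatorname{Var}U\le4\nu^2\mu/k+4\mu^2/k^2 .$$
Let $\lambda^2=8(j_1+1)$, so that $\tau=8\lambda^2/k$. With probability at least $1-\lambda^{-2}$,
$$|U-\nu^2|\le2\lambda\nu\sqrt{\mu/k}+2\lambda\mu/k\le(\nu^2+\tau\mu)/2 .$$
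In the same way, $|W-\mu^2|\le(\mu^2+\tau\mu)/2$. All these inequalities hold together with probability at least $3/4$.

They give $\mu^2\le2W+\tau\mu$ and $2W\le(2\mu+\tau)^2$, which imply the first part of (C.1). They also give $\nu^2-\tau\mu\le2U\le3\nu^2+\tau\mu$, which implies the second part. The last assertion follows from Hoeffding's inequality. ∎

### C.1 Proof of Theorem 3.3 a)

If $\mathcal D_n=\mathcal C_n(\alpha,0)$, apply Theorem 3.1 a) given the design. Otherwise, that theorem shows that $\eta_0\in\mathcal G_1$ and $\beta_0\in\mathcal C_n(1/n,0)$, except with unconditional probability at most $1/k+1/n$.

Fix a first group with $\eta_0\in\mathcal G_1$ and take $\beta=\beta_0^*$. Let $s$ be a randomized sign with $su\ge0$ and $\mathbb E(s\mid\mathbf x,t)=0$. Then $s=1$ if $Y>\eta_0(t)+\omega/2$, and $s=-1$ if $Y<\eta_0(t)-\omega/2$. Over active intervals, $\varsigma=s$ outside the band and $\varsigma=-1$ inside it. Hence
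$$\mathbb E(\mathbf a\varsigma)=\mathbb E\{\mathbf a(\varsigma-s)\}=-2\,\mathbb E\big[\mathbf a\,\mathbb I\{(t,Y)\in\mathcal U,\ s=1\}\big].$$

Call a square *upper* if $Y>\eta_0(t)+\omega/2$ throughout it, *lower* if $Y<\eta_0(t)-\omega/2$ throughout it, and *undecided* otherwise. Over a dyadic interval of length $2^{-j}$ on which $\eta_0$ has oscillation $d$, there are at most $2^jd+3$ undecided squares of $\mathcal Q_j$. By monotonicity, these oscillations sum to at most $2\log n$ over the active intervals. So $\mathcal Q_j$ has at most $2^j(2\log n+3)$ undecided squares.

The band is the disjoint union of the maximal upper squares, the maximal lower squares and the undecided squares of $\mathcal Q_{j_1}$. A maximal upper square in $\mathcal Q_j$, $j>j_0$, has an undecided parent. Thus each $\mathcal Q_j$ contains at most $M_j$ maximal upper squares. The Cauchy–Schwarz inequality gives
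$$\|\mathbb E(\mathbf a\varsigma)\|\le2\sum_j\sqrt{M_j}\,\nu_j+2\sqrt{M_{j_1}}\,\mu_{j_1}.$$
By Lemma C.1, the right side is at most $\widehat R(\beta_0^*)$, except with probability $e^{-L/8}$.

Chebyshev's inequality in the Frobenius norm shows that $\mathbb E\,\mathbf a\mathbf a^\top\preceq\widehat\Sigma$, except with probability $(\log^2n)/k$. Condition on a second group for which this holds. Since $\widehat\Sigma\succeq\mathbf I/\log n$, the vectors $\widehat\Sigma^{-1/2}\{\mathbf a_i\varsigma_i-\mathbb E(\mathbf a\varsigma)\}$ of the main sample satisfy the conditions that define $c_n$. Except with probability $\alpha-\alpha_n$, therefore,
$$\|\widehat\Sigma^{-1/2}\mathbf S(\beta_0^*)\|\le c_n+\sqrt{n\log n}\,\|\mathbb E(\mathbf a\varsigma)\|.$$
The exceptional probabilities add up to $\alpha$. ∎

### C.2 Proof of Theorem 3.3 b)

Here $\lesssim$ denotes an inequality up to a constant times a fixed power of $\log n$. By Remark 3.1, Theorem 3.1 b) applies both to the first group and to the whole sample. In particular, we need only consider lattice points $\beta=\beta_0+\mathbf b$ with $\|\mathbf b\|\le Cr_n$. Their number is polynomial in $n$.

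*Step 1: the band is thin.* With probability tending to one, every pair $(\beta,g)$ accepted in the first group has $\|\beta-\beta_0\|\le\delta/2$. Suppose that $g(t)>\eta_0(t+\delta)+\delta$ for some $t\le1-\delta$. Then compatible signs satisfy $s_i\le\operatorname{sg}(u_i-\delta/2)$ whenever $t_i\in(t,t+\delta]$.

The sum of these upper bounds is at most $-ck\delta^2+O_{\mathbb P}(\sqrt k)$, uniformly in $t$, because intervals form a VC class. Since $k\delta^2\asymp n^{3/5}/\log^3n$, this contradicts $T(\mathbf s)\le q_k(1/k)$. The symmetric argument gives a lower bound. So, with probability tending to one, $\eta_0\in\mathcal G_1$ and
$$\eta_0(t-\delta)-\delta\le g(t)\le\eta_0(t+\delta)+\delta,\qquad g\in\mathcal G_1,\ t\in[\delta,1-\delta].$$
On this event the active intervals cover $[\delta,1-\delta)$ for large $n$. For $I=[v,v+\delta)$ we have
$$g_I^+-g_I^-\le\eta_0(v+2\delta)-\eta_0(v-\delta)+6\delta .$$
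Summing, the band has area at most $C\delta$, and hence $M_j\lesssim2^j$.

Hoeffding's inequality in each bin and the Lipschitz condition on $\mathbf h$ give $\|\widehat{\mathbf h}-\mathbf h\|_\infty\lesssim n^{-1/3}$ with probability tending to one. From now on we fix a first group with all these properties.

*Step 2: the bias bound is negligible.* The density of $(t,Y)$ is bounded. On the band, the vector measure $A\mapsto\mathbb E\,\mathbf a\,\mathbb I\{(t,Y)\in A\}$ has a density whose norm at $(t,y)$ is at most
$$C\,\Big\|\mathbb E\big[\{\mathbf x-\widehat{\mathbf h}(t)\}\,f\big(y-\eta_0(t)+\mathbf x^\top\mathbf b\big)\bigm| t\big]\Big\|\le C\big(\|\widehat{\mathbf h}-\mathbf h\|_\infty+\|\mathbf b\|\big)\lesssim n^{-1/3}.$$
Since $\mathcal Q_j$ has at most $C\delta4^j$ squares, $\mu_j\lesssim\delta^{1/2}2^{-j}$ and $\nu_j\lesssim n^{-1/3}\delta^{1/2}2^{-j}$. Also $\tau\lesssim1/n$. In any group where (C.1) holds,
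$$R\lesssim n^{-1/3}\delta+n^{-1/2}\delta^{1/4}+n^{-1}\omega^{-1/2}+(\delta\omega)^{1/2}\lesssim n^{-8/15}.$$
The quantity $e^{-L/8}$ tends to zero faster than any power of $n$. Lemma C.1 and a union bound therefore give $\sqrt{n\log n}\,\widehat R(\beta)=o_{\mathbb P}(1)$, uniformly over the lattice points considered.

*Step 3: the score is asymptotically linear.* Let $D=g^+-\eta_0$ on the active intervals and $D=0$ elsewhere, so that $\mathbb E|D(t)|\le C\delta$. Let $F$ be the distribution function of $u$. On the active intervals,
$$\mathbb E(\varsigma\mid\mathbf x,t)=\{1-2F(D(t))\}-2f(0)\,\mathbf x^\top\mathbf b+O\big\{\|\mathbf b\|(|D(t)|+\|\mathbf b\|)\big\}.$$
The first term depends only on $t$ and is $O(|D(t)|)$. Consequently,
$$\|\mathbb E(2\mathbf a\varsigma)+2f(0)\Sigma\mathbf b\|\lesssim n^{-1/3}\delta+\|\mathbf b\|\delta\lesssim n^{-8/15}.$$
The vector $2\mathbf a\varsigma-\{\mathbf x-\mathbf h(t)\}\operatorname{sg}(u)$ is bounded and has second moment $O(\delta)$. By Bernstein's inequality and a union bound, its centred sum over the main sample is $o_{\mathbb P}(\sqrt n)$, uniformly over the lattice points. As $n'/n\to1$, we obtain, with the same uniformity,
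$$2\,\mathbf S(\beta)=2f(0)\sqrt{n'}\ \Sigma(\widetilde\beta-\beta)+o_{\mathbb P}(1).$$

*Step 4: conclusion.* By Step 1 and the law of large numbers, $4\widehat\Sigma\to\Sigma$ in probability.

We also have $\limsup c_n^2\le\chi^2_{p,1-\alpha}$. Indeed, take any sequence of laws allowed in the definition of $c_n$. It has a subsequence along which the covariances converge to some $\mathbf V\preceq\mathbf I$. By the Lindeberg–Feller theorem, the normalized sums then converge in law to $\mathbf V^{1/2}\mathbf Z$ with $\mathbf Z$ standard normal, and $\|\mathbf V^{1/2}\mathbf Z\|\le\|\mathbf Z\|$.

Finally, $\sqrt n\,\omega\to0$. Inserting Steps 2 and 3 in the definition of $\mathcal D_n$ gives
$$\sup_{\beta\in\mathcal D_n}2f(0)\sqrt n\,\|\Sigma^{1/2}(\beta-\widetilde\beta)\|\le(\chi^2_{p,1-\alpha})^{1/2}+o_{\mathbb P}(1).\qquad∎$$

## References

Álvarez, E. and Yohai, V. (2012). M-estimators for isotonic regression. *J. Statist. Plann. Inference*, **142**.

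Barber, R. F. (2020). Is distribution-free inference possible for binary regression? *Electron. J. Statist.*, **14**.

Boente, G., Rodriguez, D. and Vena, P. (2018). Robust estimators in a generalized partly linear regression model under monotony constraints. arXiv:1802.07998.

Brown, L. D. (1990). An ancillarity paradox which appears in multiple linear regression. *Ann. Statist.*, **18**.

Chernozhukov, V., Hansen, C. and Jansson, M. (2009). Finite sample inference for quantile regression models. *J. Econometrics*, **152**.

Coudin, E. and Dufour, J.-M. (2009). Finite-sample distribution-free inference in linear median regressions under heteroscedasticity and non-linear dependence of unknown form. *Econometrics J.*, **12**.

Du, J., Sun, Z. and Xie, T. (2013). M-estimation for the partially linear regression model under monotonic constraints. *Statist. Probab. Lett.*, **83**.

Dümbgen, L. and Johns, R. (2004). Confidence bands for isotonic median curves using sign tests. *J. Comput. Graph. Statist.*, **13**.

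Dümbgen, L. and Lüthi, L. (2022). Honest confidence bands for isotonic quantile curves. arXiv:2206.13069.

He, X. and Shi, P. (1996). Bivariate tensor-product B-splines in a partly linear model. *J. Multivariate Anal.*, **58**.

Hore, R., Soloff, J. A., Barber, R. F. and Samworth, R. J. (2025). Testing conditional independence under isotonicity. arXiv:2501.06133.

Huang, J. (2002). A note on estimating a partly linear model under monotonicity constraints. *J. Statist. Plann. Inference*, **107**.

Ingster, Yu. and Suslina, I. (2003). *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer.

Lee, S. (2003). Efficient semiparametric estimation of a partially linear quantile regression model. *Econometric Theory*, **19**.

Leighton, T. and Shor, P. (1989). Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica*, **9**.

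Lu, M. (2010). Spline-based sieve maximum likelihood estimation in the partly linear model under monotonicity constraints. *J. Multivariate Anal.*, **101**.

Medarametla, D. and Candès, E. (2021). Distribution-free conditional median inference. arXiv:2102.07967.

Rhee, W. T. and Talagrand, M. (1988). Exact bounds for the stochastic upward matching problem. *Trans. Amer. Math. Soc.*, **307**.

Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.*, **34**.

Shor, P. (1986). The average-case analysis of some on-line algorithms for bin packing. *Combinatorica*, **6**.
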